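\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,tcolorbox,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{example}{Example}
\newenvironment{graybox}{\begin{tcolorbox}[colback=gray!10,colframe=white,boxrule=0pt,sharp corners]}{\end{tcolorbox}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\gN}{\mathcal{N}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\hZ}{\hat Z}
\newcommand{\hG}{\hat G}
\newcommand{\bX}{\bar X}
\newcommand{\one}{\mathbf{1}}

\title{Which Minimizers Disentangle?\\ A Short Proof and a Correction for Diffusion Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang et al.\ (NeurIPS 2025) state that a minimizer of an information-regularized score matching loss gives content and style encodings that are informative and nearly independent. Read as a statement about every minimizer, this is false: a linear Gaussian model in the plane violates the independence bound. We give a one-page proof of what remains true. \emph{Every} minimizer satisfies the informativeness bound, and \emph{some} minimizer gives exactly independent encodings. Once one missing term is added to the regularizer and its budget, every minimizer satisfies both bounds at the stated rates. These results need neither sub-gaussian tails nor a Lipschitz score. With Lipschitz scores, we also treat restricted model classes and show that the true encoder is a disentangled minimizer.
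\end{abstract}

\section{Introduction}
To change the speaker of a recording while keeping its words, a model needs separate encodings of content and style. A common recipe supplies the style to a decoder and passes the content through an information bottleneck~\cite{autovc}. The hope is that a tight bottleneck leaves no room for a second copy of the style.

Wang et al.~\cite{wang} formalize this recipe for diffusion models (DMs). Their main guarantee for it, \cite[Theorem 4.1]{wang}, concerns a minimizer of a regularized score matching loss at noise level $\delta$. It says that the two encodings have mutual information (MI) $O(\delta)$ and lose only $O(\delta^2)$ information about the sample. Its proof, the only one we know of, goes through five lemmas of small-noise estimates.

The theorem cannot be proved at its printed strength, because its independence bound fails for some minimizers. We therefore prove the parts that are true and correct the rest. The simplification comes from finding the minimizers exactly: the score matching loss is smallest precisely when the encodings determine the encoder's input. Our contributions are as follows.
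\begin{enumerate}
\item We give a linear counterexample to the printed statement (Example~\ref{ex}).
\item For the unchanged objective, we prove the informativeness bound for every minimizer, and both bounds for some minimizer. In every model, the MI between the encodings takes all values in $[0,\infty)$ over the set of minimizers (Theorem~\ref{thm:main}).
\item For a corrected regularizer, the same two lemmas give both bounds for every minimizer (Theorem~\ref{thm:repair}).
\end{enumerate}
Section~\ref{sec:bg} fixes notation, and Section~\ref{sec:form} states the problem and the counterexample. Section~\ref{sec:theory} gives the theorems and a separate extension to restricted model classes. Section~\ref{sec:rel} credits earlier work, and Section~\ref{sec:concl} concludes. We make no claim about the multi-view and independent subspace theorems of~\cite{wang}.

\section{Background: diffusion models}\label{sec:bg}
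A DM corrupts a sample $X\in\R^{d}$ by the Ornstein--Uhlenbeck (OU) process $\mathrm dX_t=-X_t\,\mathrm dt+\sqrt2\,\mathrm dB_t$, started at $X_0=X$. Thus
\[
X_t=e^{-t}X+\sigma(t)N_t,\qquad \sigma(t)^2:=1-e^{-2t},
\]
where $N_t$ is standard Gaussian and independent of $X$. A score estimator is trained by least squares to predict $-N_t/\sigma(t)$ from $X_t$, $t$ and any side information~\cite{vincent}. We write $I$ for MI and $h$ for differential entropy, both in nats. Our $d$ is the $d_X$ of~\cite{wang}.

\section{Content-style disentanglement}\label{sec:form}
We use the model of~\cite{wang}. The content $Z\in\R^{d_Z}$ and the style $G\in\R^{d_G}$ are independent, with $d_Z,d_G\ge1$. The mixing function $f:\R^{d_Z}\times\R^{d_G}\to\R^d$ is a Borel bijection with inverse $(z,g)$, and $g$ is known. For $0<\delta<1$ and an independent standard Gaussian $N$, set
\[
\alpha:=\sqrt{1-\delta^2},\qquad \bX:=f(Z,G),\qquad X:=\alpha\bX+\delta N .
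\]
Both encoders read the diffusion at time $t_0:=-\log\alpha$:
\[
Y:=X_{t_0}=\alpha X+\delta N_{t_0},\qquad \hZ:=z_\phi(Y)\in\R^{d_Z},\qquad \hG:=g(Y).
\]
Let $t$ be independent and uniform on $[t_1,T]$, for any fixed $t_0\le t_1<T$. The objective is
\begin{equation}\label{eq:obj}
L_c^{\gamma,\rho}(\theta,\phi):=\underbrace{\E\Big\|s_\theta(X_t,\hZ,\hG,t)+\frac{N_t}{\sigma(t)}\Big\|^2}_{L_c(\theta,\phi)}+\gamma\big(I(\hZ;X)-\rho\big)_+ .
\end{equation}
The theorem in~\cite{wang} names no model class, so $z_\phi$ and $s_\theta$ range over all Borel maps until Section~\ref{sec:class}.

\begin{definition}[$(\epsilon,\nu)$-disentanglement~\cite{wang}]
The pair $(\hZ,\hG)$ is $(\epsilon,\nu)$-disentangled if $I(\hZ;\hG)\le\epsilon$ (independence) and $I(\hZ,\hG;X)\ge I(Z,G;X)-\nu$ (informativeness).
\end{definition}

\begin{assumption}\label{assu}
$\E\|X\|^2=\sigma_X^2d<\infty$, and $f^{-1}(Y)$ has a density.
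\end{assumption}
The density is part of the continuous setting of~\cite{wang}, whose Lemma B.1 uses it. It exists, for instance, when $f$ is a diffeomorphism. The entropies $h(X)$ and $h(Y)$ are at least $h(\delta N)$ and are finite by the moment bound. Hence $I(Z,G;X)$ and $I(Y;X)$ are finite.

The statement under study is the following.
\begin{claim}[{\cite[Theorem 4.1]{wang}}]\label{claim}
Let $X$ be sub-gaussian with a $\lambda_s$-Lipschitz score, and let $\delta<\min\{1/2,d^{-1/2}\}$. There are constants $C_1,\dots,C_4>0$ with the following property. If $(\theta^*,\phi^*)$ minimizes \eqref{eq:obj} with $\rho=I(Z;X)+C_1\delta$ and $\gamma\ge C_2/T$, then its encodings are $(C_3\lambda_s\sigma_X^2d\delta,\;C_4\sigma_X^2\delta^2)$-disentangled.
\end{claim}

\begin{graybox}
\begin{example}\label{ex}
Let $Z,G\sim\gN(0,1)$ and let $f$ be the identity on $\R^2$, so that $\lambda_s=\sigma_X=1$. Take any $\rho\ge I(Z;X)$, $\gamma>0$ and $a\in\R$. The encoder $z_\phi(y)=y_1+ay_2$, with a suitable linear score estimator, minimizes \eqref{eq:obj}. For every $\delta$ it has
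\[
I(\hZ;\hG)=\tfrac12\log(1+a^2).
\]
Hence Claim~\ref{claim} fails for every choice of the constants.
\end{example}
\end{graybox}
Appendix~\ref{app:ex} verifies the example, which also locates the gap in \cite[Appendix B.1]{wang}. There the quantity $I(\hZ;\hG|X)-I(Z;G|X)$ is estimated for the true encoder $z$, and the estimate is then applied to the learned encoder. In Example~\ref{ex} this quantity equals $\frac12\log(1+a^2)$.

\section{Theory: minimizers of regularized score matching}\label{sec:theory}
\subsection{Content disentanglement with the original objective}
\paragraph{Overview.} Call $z_\phi$ \emph{lossless} if $Y$ is almost surely (a.s.) a Borel function of $(\hZ,\hG)$. Define
\begin{equation}\label{eq:bayes}
m(y):=\E[X|Y=y],\qquad s^\circ(x,y,t):=\frac{e^{-t}m(y)-x}{\sigma(t)^2}.
\end{equation}
We show that $s^\circ$ is the best possible score estimate, and that it can be computed from the encodings only if the encoder is lossless. We then build lossless encoders that pay no penalty. The proof is in Appendix~\ref{app:main}.

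\begin{theorem}\label{thm:main}
Suppose Assumption~\ref{assu} holds, let $\gamma,\rho>0$ be arbitrary, and put
\[
\nu_*:=\Big(\frac d2\log\frac{\sigma_X^2}{\alpha^2\sigma_X^2+\delta^2}\Big)_+\le\frac d2\,\sigma_X^2\delta^2 .
\]
\begin{enumerate}
\item[(i)] Every minimizer of \eqref{eq:obj} is lossless and satisfies $I(\hZ,\hG;X)\ge I(Z,G;X)-\nu_*$.
\item[(ii)] For each $\epsilon\in[0,\infty)$, some minimizer has $I(\hZ;\hG)=\epsilon$. In particular, some minimizer is $(0,\nu_*)$-disentangled.
\end{enumerate}
\end{theorem}

\begin{graybox}
\textbf{Intuition.} The decoder always has $\hG$. The content encoder can therefore encrypt its output with a key taken from remote digits of $\hG$. Those digits are mostly diffusion noise, so the output says almost nothing about $X$ and is not penalized. The decoder removes the key and loses nothing.
\end{graybox}
Part (i) is the informativeness half of Claim~\ref{claim}, with $C_4=d/2$. A factor of order $d$ is necessary, as shown at the end of Appendix~\ref{app:mainproof}. With part (ii), the whole conclusion of the claim holds for some minimizer, even with $\epsilon=0$. Part (ii) also shows that no further assumption on the data, and no tuning of $\gamma,\rho>0$, can make it hold for every minimizer.

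\subsection{Content disentanglement with a corrected objective}
\paragraph{Overview.} The original penalty leaves $I(\hZ;\hG|X)$ uncontrolled. Adding this term to $I(\hZ;X)$ gives $I(\hZ;X,\hG)$, so we consider
\begin{equation}\label{eq:new}
\tilde L_c^{\gamma,\rho}(\theta,\phi):=L_c(\theta,\phi)+\gamma\big(I(\hZ;X,\hG)-\rho\big)_+ .
\end{equation}
The proof of the next theorem is in Appendix~\ref{app:repair}.

\begin{theorem}\label{thm:repair}
Suppose Assumption~\ref{assu} holds. Let $\gamma>0$, $\epsilon\ge0$ and $\rho=I(Y;X|\hG)+\epsilon$. Then \eqref{eq:new} has a minimizer, and every minimizer is $(\epsilon,\nu_*)$-disentangled.
\end{theorem}

\begin{graybox}
\textbf{Intuition.} A lossless encoder spends exactly $I(Y;X|\hG)$ of its budget on describing the sample. The rest of what it is charged for is $I(\hZ;\hG)$.
\end{graybox}
Taking $\epsilon=\lambda_s\sigma_X^2d\delta$ gives both rates of Claim~\ref{claim}, and $\epsilon=0$ is also allowed. The budget $\rho$ now involves only observable variables.

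\subsection{Content disentanglement with restricted model classes}\label{sec:class}
\paragraph{Overview.} The encoders built for Theorem~\ref{thm:main} are discontinuous. Under smoothness, the true encoder $z$ can replace them in the positive results. This extension takes more analysis (Appendix~\ref{app:class}), and the two theorems above do not depend on it.

\begin{theorem}\label{thm:class}
Suppose Assumption~\ref{assu} holds, $\delta<1/2$, and $X$ and $\bX$ have positive densities with $\lambda_s$-Lipschitz scores. Minimize over any class that contains the \emph{true pair} $z_\phi=z$, $s_\theta(x,u,v,t)=s^\circ(x,f(u,v),t)$. Let $\gamma>0$ and $\epsilon_0:=\lambda_sd\delta^2(1+2\sigma_X^2\delta^2)$. There is $C_0=C_0(d,\lambda_s,\sigma_X)$ such that:
\begin{enumerate}
\item[(i)] If $\rho\ge I(Z;X)+C_0\delta$, the true pair minimizes \eqref{eq:obj} and is $(\epsilon_0,\nu_*)$-disentangled, and Theorem~\ref{thm:main}(i) holds.
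\item[(ii)] Theorem~\ref{thm:repair} holds for every $\epsilon\ge\epsilon_0$.
\end{enumerate}
\end{theorem}
Here $\epsilon_0$ is quadratic in $\delta$, whereas the bound in Claim~\ref{claim} is linear. Wang et al.\ state the Lipschitz assumption for $X$ only, although the proof of their Lemma B.1 also applies it to $\bX$.

\section{Related works}\label{sec:rel}
\noindent\textbf{Diffusion model theory.} The regression view of score matching is due to Vincent~\cite{vincent}. Its link to the information kept by an encoder appears in~\cite{drl}, and Cao~\cite{cao} proves a related sufficiency result for flow matching. The Jacobian formula for $m$ is the Hatsell--Nolte identity, and the invertibility of $m$ is a known consequence~\cite{dytso}. Lemma~\ref{lem:compare} adapts the coupling method for the continuity of entropy~\cite{pw}.

\smallskip\noindent\textbf{Disentangled representation learning.} The model, the objective and the definition of disentanglement are those of Wang et al.~\cite{wang}; we use none of their lemmas. The bottleneck argument appears earlier in AutoVC~\cite{autovc}, whose theorem asserts that a good encoder exists. Our construction combines two classical tools. One is the conditional distribution function transform~\cite{rosenblatt}, familiar from nonlinear independent component analysis~\cite{hp}. The other is the one-time pad~\cite{shannon}. Closest to it is the synergy attack of Tokui and Sato~\cite{tokui}, which masks one part of a representation with noise stored in another. Here the key has to come from the fixed style encoding, and we select it by the standard superadditivity of MI over independent variables.

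\section{Conclusion}\label{sec:concl}
The objective of Wang et al.\ makes every minimizer informative and admits an exactly independent minimizer, but it does not force independence. Charging the content encoder for information about $(X,\hG)$ does. Our results concern exact population minimizers, and leave open which of them gradient-based training finds.

\appendix
\section{Proof of Example~\ref{ex}}\label{app:ex}
Both $X$ and $Y$ are standard Gaussian in $\R^2$, and $m(y)=\alpha y$. Since $Y=(\hZ-a\hG,\hG)$, the estimate $s^\circ(X_t,Y,t)$ is linear in $(X_t,\hZ,\hG)$. By \eqref{eq:pyth} below, it attains the least possible value of $L_c$.

The variance of $\hZ$ is $1+a^2$, and its conditional variance given $X$ is $\delta^2(1+a^2)$. For $Z$ these variances are $1$ and $\delta^2$. Hence
\[
I(\hZ;X)=\log(1/\delta)=I(Z;X)\le\rho .
\]
The penalty vanishes, so the pair is a global minimizer. Finally, $(\hZ,\hG)$ is Gaussian with squared correlation $a^2/(1+a^2)$, which gives $I(\hZ;\hG)=\frac12\log(1+a^2)$.\qed

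\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
\subsection{Main proof}\label{app:mainproof}
Let $L^\circ:=\E\|s^\circ(X_t,Y,t)+N_t/\sigma(t)\|^2$. We use two lemmas, proved in the next two subsections.

\begin{lemma}\label{lem:loss}
Every pair satisfies $L_c(\theta,\phi)\ge L^\circ$, and $L^\circ<\infty$. For a given encoder, some score estimator attains equality if and only if the encoder is lossless.
\end{lemma}

\begin{lemma}\label{lem:pad}
For all $\epsilon\in[0,\infty)$ and $\rho>0$, some lossless encoder has $I(\hZ;\hG)=\epsilon$ and $I(\hZ;X)\le\rho$.
\end{lemma}

The objective \eqref{eq:obj} is at least $L^\circ$. Each encoder of Lemma~\ref{lem:pad} attains this value with a suitable score estimator, so each $\epsilon$ occurs at a minimizer. It also follows that every minimizer has $L_c=L^\circ$ and is therefore lossless.

It remains to bound the information gap of a lossless encoder. Put $v:=\alpha^2\sigma_X^2+\delta^2$ and $c:=\alpha\sigma_X^2/v$. Then
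\[
\E\|X-cY\|^2=(1-c\alpha)^2\sigma_X^2d+c^2\delta^2d=d\,\delta^2\sigma_X^2/v .
\]
Since the Gaussian maximizes entropy for a given second moment,
\begin{equation}\label{eq:gap}
I(Z,G;X)-I(\hZ,\hG;X)=h(X|Y)-h(\delta N)\le h(X-cY)-h(\delta N)\le\frac d2\log\frac{\sigma_X^2}{v}\le\nu_* .
\end{equation}
If $\sigma_X\le1$, then $v\ge\sigma_X^2$ and $\nu_*=0$. Otherwise $v\ge1$, and $\log(\sigma_X^2/v)\le\delta^2(\sigma_X^2-1)/v\le\sigma_X^2\delta^2$.\qed

\medskip\noindent\textbf{Sharpness.} If $X\sim\gN(0,2I_d)$, then \eqref{eq:gap} is an equality and $\nu_*\ge d\delta^2/4$. By data processing, no encoding of $Y$ does better. So Claim~\ref{claim} needs $C_4\ge d/8$.

\subsection{Proof of Lemma~\ref{lem:loss}}
The regression target $-N_t/\sigma(t)=(e^{-t}X-X_t)/\sigma(t)^2$ has second moment at most $d/\delta^2$. By the Markov property, its conditional mean given $(X_t,Y,t)$ is $s^\circ(X_t,Y,t)$. Every score estimate is a function of $(X_t,Y,t)$. Hence $L^\circ\le d/\delta^2$ and
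\begin{equation}\label{eq:pyth}
L_c(\theta,\phi)=L^\circ+\E\big\|s_\theta(X_t,\hZ,\hG,t)-s^\circ(X_t,Y,t)\big\|^2 .
\end{equation}
For a lossless encoder, the last term can be made zero.

Conversely, suppose it is zero. For $t>t_0$ the pair $(X_t,Y)$ has a positive density. By Fubini's theorem, there is a fixed $(x,t)$ such that $s_\theta(x,\hZ,\hG,t)=s^\circ(x,Y,t)$ a.s. By \eqref{eq:bayes}, $m(Y)$ is then a.s.\ a Borel function of $(\hZ,\hG)$.

The density of $X$ given $Y=y$ is proportional to $p_X(x)e^{-\|y-\alpha x\|^2/(2\delta^2)}$. Differentiating under the integral gives
\[
\nabla m(y)=\alpha\delta^{-2}\operatorname{Cov}(X|Y=y)\succ0 .
\]
So $\langle m(y)-m(y'),y-y'\rangle>0$ for $y\ne y'$. Thus $m$ is a continuous injection, and its Borel left inverse recovers $Y$ from $m(Y)$.\qed

\subsection{Proof of Lemma~\ref{lem:pad}}
Let $A:=z(Y)$, and let $F_i$ be the conditional distribution function of $A_i$ given $(\hG,A_{<i})$. It is continuous in its first argument by Assumption~\ref{assu}. Hence $U_i:=F_i(A_i|\hG,A_{<i})$ is uniform given $(\hG,A_{<i})$. So $U$ is uniform on $[0,1)^{d_Z}$ and independent of $\hG$. The conditional quantile functions recover $A$, and hence $Y=f(A,\hG)$, a.s.\ from $(U,\hG)$.

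Applying its own distribution function to $\hG_1$ gives a uniform variable, whose binary digits are independent fair bits. Split them into infinitely many infinite sets. This yields keys $K_1,K_2,\dots$ that are functions of $\hG$ and are i.i.d.\ uniform on $[0,1)^{d_Z}$. Define the candidate encodings
\[
\hZ^{j}:=(\kappa U+K_j)\bmod 1,\qquad \kappa:=e^{-\epsilon/d_Z}\in(0,1].
\]
Each is lossless, because $\kappa U=(\hZ^{j}-K_j)\bmod1$.

Given $U$, the $\hZ^{j}$ are i.i.d.\ uniform on the unit cube, so the same holds unconditionally. Given $\hG$, each is uniform on a set of volume $\kappa^{d_Z}=e^{-\epsilon}$. Therefore $I(\hZ^{j};\hG)=\epsilon$.

By independence, the chain rule and data processing, for every $n$,
\[
\sum_{j\le n}I(\hZ^{j};X)\le\sum_{j\le n}I(\hZ^{j};X,\hZ^{<j})=\sum_{j\le n}I(\hZ^{j};X|\hZ^{<j})=I(\hZ^{\le n};X)\le I(Y;X)<\infty .
\]
So $I(\hZ^{j};X)\le\rho$ for some $j$.\qed

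\section{Proof of Theorem~\ref{thm:repair}}\label{app:repair}
For a lossless encoder, the chain rule gives
\begin{equation}\label{eq:chain}
I(\hZ;X,\hG)-\rho=I(\hZ;\hG)+I(Y;X|\hG)-\rho=I(\hZ;\hG)-\epsilon .
\end{equation}
Lemma~\ref{lem:pad} supplies a lossless encoder independent of $\hG$. By Lemma~\ref{lem:loss}, the minimum of \eqref{eq:new} is therefore $L^\circ$, and every minimizer is lossless with zero penalty. Now \eqref{eq:chain} gives $I(\hZ;\hG)\le\epsilon$, and \eqref{eq:gap} gives informativeness.\qed

\section{Proof of Theorem~\ref{thm:class}}\label{app:class}
\subsection{Main proof}
The hypotheses of Theorem~\ref{thm:class} are in force throughout this appendix. Implied constants depend only on $d,\lambda_s,\sigma_X$.

\begin{lemma}\label{lem:true}
$I(z(Y);g(Y))\le\epsilon_0$.
\end{lemma}

\begin{lemma}\label{lem:compare}
There is $C_0=C_0(d,\lambda_s,\sigma_X)$ such that $|I(u(Y);X)-I(u(\bX);X)|\le C_0\delta$ for every Borel map $u$ into a Euclidean space.
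\end{lemma}

The true pair has $L_c=L^\circ$. Its penalty in \eqref{eq:obj} is zero by Lemma~\ref{lem:compare} with $u=z$. Its penalty in \eqref{eq:new} is zero by Lemma~\ref{lem:true} and \eqref{eq:chain}. In either case it is a minimizer, and by Lemma~\ref{lem:loss} every minimizer is lossless with zero penalty. The conclusions follow from Lemma~\ref{lem:true}, \eqref{eq:gap} and \eqref{eq:chain}.\qed

\medskip
Both lemmas use the following facts. For $p\in\{p_X,p_{\bX}\}$, integration by parts gives
\begin{equation}\label{eq:ibp}
\E_p\langle x,\nabla\log p\rangle=-d,\qquad \E_p\|\nabla\log p\|^2=-\E_p\Delta\log p\le\lambda_sd .
\end{equation}
All the integrals converge because the score grows at most linearly. Cauchy--Schwarz in \eqref{eq:ibp} gives $\lambda_s\sigma_X^2\ge1$. Also, $\E\|\bX\|^2\le\sigma_X^2d/\alpha^2\le\frac43\sigma_X^2d$.

\subsection{Proof of Lemma~\ref{lem:true}}
Write $Y=\alpha^2\bX+bN'$, where $b^2=1-\alpha^4\le2\delta^2$ and $N'$ is standard Gaussian and independent of $\bX$. Let $V:=-\log p_{\bX}$. By smoothness and \eqref{eq:ibp},
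\begin{align*}
\E V(Y)&\le\E V(\bX)+\E\langle\nabla V(\bX),Y-\bX\rangle+\tfrac{\lambda_s}2\E\|Y-\bX\|^2\\
&\le h(\bX)-d\delta^2+\lambda_sd\delta^2\big(1+\tfrac23\sigma_X^2\delta^2\big).
\end{align*}
Moreover, $h(Y)\ge h(\alpha^2\bX)\ge h(\bX)-d\delta^2-\frac43d\delta^4$. Subtracting and using $\lambda_s\sigma_X^2\ge1$ gives $\KL(p_Y\|p_{\bX})\le\epsilon_0$. MI is at most the divergence from any product law, so
\[
I(z(Y);g(Y))\le\KL\big(p_{f^{-1}(Y)}\,\|\,p_Z\otimes p_G\big)=\KL(p_Y\|p_{\bX})\le\epsilon_0 .
\]
This proves the lemma.\qed

\subsection{Proof of Lemma~\ref{lem:compare}}
We must show that $|h(X|u(\bX))-h(X|u(Y))|=O(\delta)$.

\paragraph{Regularity.} Put $\beta:=2/\delta^2$. Call a positive density $p=e^{-\ell}$ \emph{regular} if $\frac\beta2\|x\|^2-\ell(x)$ is convex. Then, for almost every $x$ and all $w$,
\begin{equation}\label{eq:semi}
\ell(x+w)\le\ell(x)+\langle\nabla\ell(x),w\rangle+\tfrac\beta2\|w\|^2 .
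\end{equation}
Negate and exponentiate \eqref{eq:semi}. Integrating in $w$ gives the first bound in \eqref{eq:reg}. Integrating in $x$ gives $\E_pe^{-\langle\nabla\ell,w\rangle}\le e^{\beta\|w\|^2/2}$; averaging over $\pm w$ and letting $w\to0$ gives the second:
\begin{equation}\label{eq:reg}
\ell\ge-\frac d2\log\frac{\beta}{2\pi},\qquad \E_p\|\nabla\ell\|^2\le\beta d .
\end{equation}
By H\"older's inequality, mixtures of regular densities are regular. The Gaussians $p_{X|\bX}$, and hence their mixture $p_X$, satisfy the condition even with $\beta/2$. By Bayes' rule, $p_{X|Y}$ is regular. So $p_{X|u(\bX)}$ and $p_{X|u(Y)}$ are regular.

\paragraph{Coupling.} The law of $Y$ is the OU evolution of $p:=p_{\bX}$ for time $2t_0\le2\delta^2$. This semigroup is a contraction on $L^1$, so
\[
\|p_Y-p\|_1\le2t_0\|\Delta p+\nabla\!\cdot(xp)\|_1
=2t_0\,\E_p\big|\Delta\log p+\|\nabla\log p\|^2+d+\langle x,\nabla\log p\rangle\big|=O(\delta^2).
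\]
The last step uses $|\Delta\log p|\le\lambda_sd$ and \eqref{eq:ibp}.

Let $W_2$ be the quadratic Wasserstein distance. For $\varphi=\gN(\mu,\delta^2I_d)$ and a smooth positive density $q$, the inequalities of Talagrand~\cite{talagrand} and Gross~\cite{gross} state that
\[
W_2^2(q,\varphi)\le2\delta^2\KL(q\|\varphi)\le\delta^4\,\E_q\|\nabla\log(q/\varphi)\|^2 .
\]
For $q=p_{X|Y=y}$ and $\varphi=p_{X|\bX=y}$, Bayes' rule gives $\nabla\log(q/\varphi)(x)=\nabla\log p_X(x)+x$. By \eqref{eq:ibp}, the average of $W_2^2(q,\varphi)$ over $y\sim p_Y$ is at most $\delta^4(\lambda_s+\sigma_X^2)d$.

Couple $A\sim p_{\bX}$ and $A'\sim p_Y$ maximally. Then draw $S\sim p_{X|\bX=A}$ and $S'\sim p_{X|Y=A'}$, using a $W_2$-optimal coupling when $A=A'$. The pairs $(A,S)$ and $(A',S')$ have the laws of $(\bX,X)$ and $(Y,X)$. With $D:=\{A\ne A'\}$,
\[
\eta:=\Pr(D)=O(\delta^2),\qquad r^2:=\E\big[\|S-S'\|^2\one_{D^c}\big]=O(\delta^4).
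\]

\paragraph{Comparison.} Let $e^{-\ell(v,\cdot)}$ be the density of $S'$ given $u(A')=v$. By \eqref{eq:semi}, \eqref{eq:reg} and Cauchy--Schwarz,
\begin{align*}
\E[\ell(u(A),S)\one_{D^c}]&\le\E[\ell(u(A'),S')\one_{D^c}]+r\sqrt{\beta d}+\tfrac\beta2r^2\\
&\le h(S'|u(A'))+\tfrac{\eta d}2\log\tfrac\beta{2\pi}+r\sqrt{\beta d}+\tfrac\beta2r^2 .
\end{align*}
The entropy $h(S|u(A))$ is at most the cross-entropy against the mixture $(1-\delta)e^{-\ell(u(A),\cdot)}+\delta\,\gN(0,\delta^{-1}I_d)$. Bound this mixture below by its first term on $D^c$ and by its second term on $D$. This gives
\[
h(S|u(A))-h(S'|u(A'))\le\log\frac1{1-\delta}+r\sqrt{\beta d}+\frac{\beta r^2}2+\frac{\delta\sigma_X^2d}2+\eta\Big(\log\frac1\delta+\frac d2\log\frac\beta\delta\Big)=O(\delta).
\]
Both families of conditional densities are regular, so the same bound holds with the two pairs exchanged.\qed

\end{document}
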